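\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Asymptotically Optimal LP Decoding of All Binary Linear Codes
with Minimum Distance at Most Eight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xia and Fu asked whether every binary linear code has a parity-check
matrix for which linear programming (LP) decoding on the additive white
Gaussian noise channel is asymptotically optimal, and how many rows
such a matrix needs. Long random codes are known to have no such
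matrix. We determine exactly which minimum distances $d$ guarantee one.
First, we extend a pseudo-weight bound of Xia and Fu from pairs of
columns to larger sets of columns. We deduce that every binary linear
code with $d\le 8$ has an optimal matrix, possibly dense and with
redundant rows, whereas for each $d\ge 9$ there are BCH or extended BCH
codes with none. In particular, both binary Golay codes have one, which
answers a question left open by Zumbr\"agel, Skachek, and Flanagan.
Then we bound the number of rows for a code of length $n$ and redundancy
$r$. For $d\le 7$, $\max\{r,O(\log n)\}$ rows suffice. For $d=8$, $O(n)$
rows suffice, and some codes with $r=O(\log n)$ need $\Omega(n/\log n)$
rows.
\end{abstract}

{\bf Index Terms:}\quad Linear programming (LP) decoding,
pseudo-weight, pseudo-codeword redundancy, Golay codes, BCH codes,
orthogonal arrays.

\section{Introduction}

The errors made by the linear programming (LP) decoder of Feldman,
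Wainwright, and Karger \cite{fwk} are governed by the pseudo-codewords of
the parity-check matrix \cite{vk}. On the additive white Gaussian noise
(AWGN) channel, the pseudo-codewords of least pseudo-weight dominate at
high signal-to-noise ratio (SNR). If they are exactly the multiples of the
minimum weight codewords, then the error probability of LP decoding is
asymptotic to that of maximum-likelihood (ML) decoding as the SNR
grows, and LP decoding is called asymptotically optimal. Redundant rows
can only remove pseudo-codewords, so one may hope to reach this
situation by adding rows. On the erasure channel the analogous goal is
always attainable: Schwartz and Vardy \cite{sv} showed that the stopping
distance can be raised to the minimum distance $d$. Han and Siegel
\cite{hs} showed that, for fixed $d$, a code of length $n$ and redundancy
$r$ needs only $r+O(\log n)$ rows for this.

For the AWGN channel, Xia and Fu \cite{xf} proved asymptotic optimality
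for codes whose minimum distance meets either the tree bound \cite{ks}
or the bound of Kashyap and Vardy \cite{kv}. Examples are the Hamming
codes and several families from finite geometries; see also
\cite{smv}. They ended by asking for an optimal matrix with the fewest
rows, and whether an optimal matrix exists for every binary linear
code. Zumbr\"agel, Skachek, and Flanagan \cite[Theorem 3.2]{zsf} showed
that it does not: for a long random code of fixed rate, the minimum
pseudo-weight is smaller than $d$ for every parity-check matrix. They
also showed that the two are always equal if $d\le2$
\cite[Lemma 4.2]{zsf}, and they left the case of the Golay codes open
\cite[Example 3.6]{zsf}. The case $d=3$ follows by applying
\cite[Theorem 3]{xf} to the matrix of all dual codewords. The other
positive results that we know, such as those in \cite{zsf} and
\cite{lzgw}, concern codes of very small length or dimension, or with
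special structure.

In this paper we show that no structure is needed as long as $d\le8$,
and that $8$ cannot be replaced by any larger number. We also show that
the worst-case number of rows, for codes with $r=O(\log n)$, jumps from
$O(\log n)$ at $d\le7$ to $n^{1-o(1)}$ at $d=8$. The counterexamples for
$d\ge9$ come quickly from a test vector that is used in \cite{zsf} for
the binary symmetric channel. Our main contributions are the matching
lower bound for all codes and the bounds on the number of rows.
Section 2 fixes the notation and collects the known facts that we use.
Section 3 states the results, with examples. Section 4 contains the
proofs, and Section 5 concludes.

\section{Preliminaries}

Throughout, $C$ is a binary $[n,k,d]$ linear code with $k\ge1$,
redundancy $r=n-k$, and dual code $C^\perp$. A \emph{minimum codeword} is
a codeword of weight $d$. A parity-check matrix of $C$ is any matrix $H$
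whose rows span $C^\perp$; it need not be sparse or of full rank. We
write $H_C$ for the matrix whose rows are all the non-zero words of
$C^\perp$. For $\x\in\mathbb R^n$ and $\h\in\{0,1\}^n$, let $\x(\h)$ be
the real number $\sum_l h_lx_l$.

\begin{Definition}
The fundamental cone $K(H)$ consists of the non-negative vectors
$\x\in\mathbb R^n$ such that
\begin{equation}\label{cone}
2x_i\le \x(\h)\quad\mbox{for every row $\h$ of $H$ and every $i$ with
$h_i=1$.}
\end{equation}
Its elements are the pseudo-codewords. The (AWGN) pseudo-weight of a
non-negative vector $\x\ne\mathbf 0$ is
$w_P(\x)=(\sum_l x_l)^2/\sum_l x_l^2$, and $d_P(H)$ is its minimum over
$K(H)\setminus\{\mathbf 0\}$.
\end{Definition}

Codewords lie in $K(H)$, so $d_P(H)\le d$. A \emph{stopping set} is a set
of columns on which no row has weight one. By (\ref{cone}), the support
of a pseudo-codeword is a stopping set.

\begin{Definition}
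A parity-check matrix $H$ is optimal if every non-zero $\x\in K(H)$ with
$w_P(\x)\le d$ is a real multiple of a minimum codeword. Let $\rho^*(C)$
be the least number of rows of an optimal matrix. Let $\rho(C)$ be the
least number of rows of a parity-check matrix with $d_P(H)=d$. Each is
$\infty$ if there is no such matrix.
\end{Definition}

In the notation of \cite{xf}, $H$ is optimal when $d_P(H)=d$ and
$B_P(H)=A_d$. As recalled there, this is equivalent to the ratio of the
LP and ML error probabilities tending to $1$ as the SNR tends to
infinity. The number $\rho(C)$ is the AWGN pseudo-codeword redundancy of
\cite{zsf}. Clearly $r\le\rho(C)\le\rho^*(C)$.

We use the following standard facts.

\begin{description}
\item[(F1)] Let $\h$ be uniform on $C^\perp$ and let $J$ be a set of
positions. The restriction of $\h$ to $J$ is uniform on the space of
vectors orthogonal to all codewords supported in $J$. In particular, it
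is uniform on $\{0,1\}^J$ if $|J|\le d-1$, or if $|J|=d$ and $J$ is not
the support of a codeword \cite[Ch.~5]{ms}.

\item[(F2)] Let $N=2^s$ and $2e-1\le\sqrt N$. Consider the primitive
narrow-sense binary BCH code of length $N-1$ and designed distance
$2e+1$, and its extension of length $N$. Their redundancies are $es$ and
$es+1$. For both codes, every non-zero dual word has weight at least
$N/2-(e-1)\sqrt N$ (the Carlitz--Uchiyama bound). For fixed $e$ and large
$s$, their minimum distances are exactly $2e+1$ and $2e+2$
\cite[Ch.~9]{ms}.

\item[(F3)] Let $V$ be a space of real functions on a finite set $X$, of
dimension at most $D$. The sets $\{f>0\}$, $f\in V$, form a family of
Vapnik--Chervonenkis dimension at most $D$. Hence there are at most
$(|X|+1)^D$ of them \cite{sauer}. Moreover, for $0<\epsilon\le1/2$, some
set of $O(D\epsilon^{-1}\log\epsilon^{-1})$ points meets every member of
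the family of size at least $\epsilon|X|$ (the $\epsilon$-net theorem
\cite{hw}, \cite{behw}).
\end{description}

The next example shows where the number $8$ comes from. The vector in it
is a special case of the one in the proof of \cite[Lemma 3.4]{zsf}.

\begin{Example}\label{ex1}\rm
Suppose that every non-zero word of $C^\perp$ has weight at least $D+1$,
where $D\ge1$. Then $\x=(D,D,1,\ldots,1)$ satisfies (\ref{cone}) for every
dual word. So every parity-check matrix $H$ of $C$ has
\begin{equation}\label{upper}
d_P(H)\le\frac{(2D+n-2)^2}{2D^2+n-2}\le 2\Big(1+\frac{n}{2D}\Big)^2 .
\end{equation}
The right side is close to $8$ when $D$ is close to $n/2$.
\end{Example}

\section{Main Results}

Suppose that the columns of $H$ have weight at least $\gamma$, that any two
of them share at most $\lambda$ ones, and that $\gamma/\lambda$ is an
integer. Xia and Fu \cite[Theorem 3]{xf} proved that
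$d_P(H)\ge1+\gamma/\lambda$ by summing (\ref{cone}) over the rows through
one coordinate. For $H=H_C$ and $d\ge3$ this gives only $3$, however large
$d$ is. We sum instead over the rows that contain the largest coordinate
and avoid the next $t-1$ largest ones.

\begin{Theorem}\label{th1}
Let $H$ be a binary matrix with $n$ columns, let $1\le t<n$ be an integer,
and let $\tau>0$ be real. For distinct columns $i_1,\ldots,i_t$, let $R$ be
the set of rows having $1$ in column $i_1$ and $0$ in columns
$i_2,\ldots,i_t$. Suppose that, for every such choice, $R$ is non-empty and
each of the other $n-t$ columns has a $1$ in at most $|R|/\tau$ rows of $R$.
Then every non-zero $\x\in K(H)$ satisfies
\[
w_P(\x)\ge\min\{t+\tau,\;4\tau\}.
\]
If $t\le3\tau$, equality holds if and only if $\x$ is a real multiple of
the indicator vector of a stopping set of size $t+\tau$.
\end{Theorem}

\begin{Remark}
The case $t=1$, $\tau=\gamma/\lambda\ge1$ is the lower bound of
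{\rm\cite[Theorem 3]{xf}}. The matrix $H_C$ satisfies the hypothesis with
$t=d-2$ and $\tau=2$ whenever $d\ge3$, so part {\rm(iii)} of the next theorem
shows that the constant $4$ cannot be increased.
\end{Remark}

\begin{Theorem}\label{th2}
Let $C$ be a binary $[n,k,d]$ linear code.
\begin{description}
\item{\rm(i)} If $d\le8$, then $H_C$ is optimal.
\item{\rm(ii)} If $d\ge9$, then $d_P(H_C)\ge 8+1/(14\sqrt n)$.
\item{\rm(iii)} Fix $d\ge9$. For large $s$, let $C$ be the code in
{\rm(F2)} with minimum distance $d$. Then every parity-check matrix $H$ of
$C$ has $d_P(H)\le8+O(1/\sqrt n)$, where the constant depends only on $d$.
\end{description}
\end{Theorem}

\begin{Corollary}\label{co1}
Every binary linear code with minimum distance $d$ has an optimal
parity-check matrix if and only if $d\le8$. Likewise, $\rho(C)$ is finite
for every such code if and only if $d\le8$.
\end{Corollary}

\begin{Example}\rm
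Let $C$ be the $[4095,4047]$ BCH code with designed distance $9$. By (F2)
we may take $D=1855$ in (\ref{upper}). This gives $d_P(H)<8.86$ for every
$H$, so $C$ has no optimal matrix.
\end{Example}

By Theorem \ref{th2}, both binary Golay codes have finite $\rho^*$, which
settles the question in \cite[Example 3.6]{zsf}. Theorem \ref{th1} shows
that the dual words of minimum weight already suffice.

\begin{Example}\rm
Let $C$ be the $[24,12,8]$ Golay code, and let the rows of $H$ be its $759$
octads. Any $5$, $4$, $3$, $2$ points lie in $1$, $5$, $21$, $77$ octads,
respectively, and distinct octads meet in $0$, $2$, or $4$ points
\cite[Ch.~2]{ms}. Fix an octad $O$ and a point $p\notin O$. A given
$4$-subset of $O$ lies in $4$ other octads, one of which contains $p$. A
given pair in $O$ is the intersection of $O$ with $77-1-15\cdot4=16$ octads,
of which $21-15=6$ contain $p$. We check the hypothesis of Theorem
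\ref{th1} with $t=6$ and $\tau=2$. Let $U=\{i_1,\ldots,i_6\}$.

(a) Suppose that $U$ lies in an octad $O=U\cup\{l,l'\}$. The octads in $R$
are those meeting $O$ in $\{i_1,l\}$ or $\{i_1,l'\}$, so $|R|=32$. Each of
$l,l'$ lies in $16$ of them, and each point outside $O$ lies in $12$.

(b) Suppose that $U$ lies in no octad. For $p\in U$, let $O_p$ be the octad
containing $U\setminus\{p\}$. The six triples $O_p\setminus U$ partition the
other $18$ points. Let $l\in O_p\setminus U$. If $p=i_1$, the octads of $R$
through $l$ are those that contain $p$ and meet $O_p$ in $l$ and one more
point of the triple. There are $2\cdot6=12$ of these. If $p\ne i_1$, they are
those that avoid $p$ and meet $O_p$ in $\{i_1,l\}$ or in
$\{i_1\}\cup(O_p\setminus U)$. There are $10+3=13$ of these. Thus
$7|R|=3\cdot12+15\cdot13$, and $|R|=33$.

Hence $d_P(H)=8$, and every pseudo-codeword of pseudo-weight $8$ is a multiple
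of the indicator of an $8$-set. An $8$-set that is not an octad contains a
set $U$ of type (b). Summing (\ref{cone}) over $R$ would then give
$33\le2\cdot13$. So $H$ is optimal, and $\rho^*(C)\le759$.

For the $[23,12,7]$ Golay code, obtained by deleting a point $\infty$, take
the $506$ octads avoiding $\infty$. The same counts with $i_6=\infty$ verify
the hypothesis for $t=5$ and $\tau=2$. If a $7$-set together with $\infty$ is
not an octad, then this $8$-set contains a set of type (b) through $\infty$,
which gives the same contradiction. So these $506$ rows form an optimal
matrix.
\end{Example}

The matrix $H_C$ has $2^r-1$ rows. We now turn to the question of Xia and Fu
about the least number of rows.

\begin{Theorem}\label{th3}
There are absolute constants $c_1,c_2$ such that every binary $[n,k,d]$
linear code $C$ with redundancy $r$ satisfies the following.
\begin{description}
\item{\rm(i)} If $d\le7$, then $\rho^*(C)\le\max\{r,\lceil c_1\ln n\rceil\}$.
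\item{\rm(ii)} If $d=8$, then $\rho^*(C)\le c_2n$.
\end{description}
\end{Theorem}

\begin{Remark}
If $d\le7$ and $r\ge c_1\ln n$, then $\rho^*(C)=r$ exactly, so no redundant row
is needed. Since $r\ge\log_2(n+1)$ when $d\ge3$, part {\rm(i)} also gives
$\rho^*(C)=\Theta(r)$ for every code with $3\le d\le7$. For the Hamming codes,
this replaces the $2^r-1$ rows of {\rm\cite[Example 5]{xf}} by $O(r)$ rows. Our
constants are large, and we have not tried to optimize them.
\end{Remark}

Part (i) does not extend to $d=8$. In fact, part (ii) is tight up to a
logarithmic factor even for codes of logarithmic redundancy.

\begin{Theorem}\label{th4}
For every sufficiently large $s$ there is a binary linear code $C$ of length
$N+2$, where $N=2^s$, with redundancy $3s+3$ and minimum distance $8$, such that
\[
\rho^*(C)\ge\rho(C)>\frac{N}{800\ln N}.
\]
\end{Theorem}

\section{Proofs of Theorems \ref{th1}, \ref{th2}, \ref{th3}, and \ref{th4}}

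Call $\x\in\mathbb R^n$ \emph{normalized} if $1=x_1\ge x_2\ge\cdots\ge x_n\ge0$.
When we consider one non-zero non-negative vector, we may assume that it is
normalized, after scaling it and relabelling the positions. We write
$S=\sum_lx_l$ and $Q=\sum_lx_l^2$.

The proofs in \cite{xf} rest on the inequality $Q\le S$ for normalized vectors,
which is the bound of Chaichanavong and Siegel \cite{cs}. Our first lemma
treats the $t$ largest coordinates separately.

\begin{Lemma}\label{lem1}
Let $\x$ be normalized and $1\le t<n$. Put
\[
a=x_{t+1},\qquad T=\sum_{j>t}x_j,\qquad \Delta=\sum_{j>t}x_j(a-x_j)\ge0 .
\]
If $0<u\le T+\Delta$, then
\begin{equation}\label{key}
\frac1{w_P(\x)}\le\frac{1-a}{4u}+\frac{a}{t+u}.
\end{equation}
In particular, $w_P(\x)\ge\min\{t+u,4u\}$. If $t\le3u$ and $w_P(\x)=t+u$, then
$\x$ is a binary vector of weight $t+u$.
\end{Lemma}

\noindent{\it Proof.} For $i\le t$ we have $a\le x_i\le1$, so
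$x_i^2\le(1+a)x_i-a$. Also $\sum_{j>t}x_j^2=aT-\Delta$. Therefore
\begin{eqnarray*}
Q&\le&(1+a)(S-T)-ta+aT-\Delta\\
&\le&(1+a)S-ta-u\\
&=&(1-a)(S-u)+a(2S-t-u)\\
&=&(1-a)\,\frac{S^2-(S-2u)^2}{4u}+a\,\frac{S^2-(S-t-u)^2}{t+u}.
\end{eqnarray*}
Dividing by $S^2$ gives (\ref{key}). Now suppose that $t\le3u$ and
$w_P(\x)=t+u$. Since $4u\ge t+u$, the last line forces $a(S-t-u)^2=0$. We have
$a>0$ because $T+\Delta>0$. Hence $S=t+u=S^2/Q$, that is, $Q=S$. So every
$x_l$ is $0$ or $1$. \hfill$\Box$

\medskip
The second lemma covers vectors whose $d$ largest coordinates are nearly equal.

\begin{Lemma}\label{lem2}
Let $\x$ be normalized and $3\le d\le\min\{7,n\}$. Put $z=x_d$ and
$\mu=\sum_{j>d}x_j$. If $z\ge2/3$ and $\mu\ge1-z$, then either $w_P(\x)>d$ or
$\x$ is a binary vector of weight $d$.
\end{Lemma}

\noindent{\it Proof.} Let $P=S-\mu\ge dz$. The first $d$ coordinates lie in
$[z,1]$, so their variance is at most $(1-z)^2/4\le\mu/12$. The other
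coordinates are at most $z$. Thus $Q\le P^2/d+d\mu/12+z\mu$, and
\[
S^2-dQ\ \ge\ 2P\mu-\frac{d^2\mu}{12}-dz\mu\ \ge\ d\mu\Big(z-\frac d{12}\Big)
\ \ge\ \frac{d\mu}{12}.
\]
If $\mu>0$, then $w_P(\x)>d$. If $\mu=0$, then $z=1$, and $\x$ is binary of
weight $d$. \hfill$\Box$

\medskip
The third lemma is an application of the fourth moment method \cite{berger}.

\begin{Lemma}\label{lem3}
Let $d\ge8$, and let $A$ be the set of $\h\in C^\perp$ with
$(h_1,\ldots,h_6)=(1,0,0,0,0,0)$. Write $\E_A$ and $\Pr_A$ for the uniform
distribution on $A$. For real numbers $x_7,\ldots,x_n$, put
\[
Z(\h)=\sum_{j>6}x_j(2h_j-1),\qquad \sigma=(\E_AZ^2)^{1/2}.
\]
Then $\min_AZ\le-\sigma/28$ and $\Pr_A\{Z\le0\}\ge1/784$. If $d\ge9$, then
$\sigma^2=\sum_{j>6}x_j^2$.
\end{Lemma}

\noindent{\it Proof.} Let $\chi_j=2h_j-1$. By (F1), $|A|=|C^\perp|/64$, and
$\E_A\chi_j=0$ for $j>6$. If $d\ge9$, then (F1) also shows that these $\chi_j$
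are orthonormal on $A$, which proves the last claim.

In general $A$ is an affine space over $\mathbb F_2$, so $h_j+h_l$ is either
constant or balanced on $A$. Thus, on $A$, the functions $\chi_j$ and $\chi_l$
are either equal up to sign or orthogonal. Choose a set $J$ containing one index
from each class of functions equal up to sign. On $A$, the function $Z$
coincides with some $Z'=\sum_{j\in J}v_j\chi_j$, and $\sum_Jv_j^2=\sigma^2$. On
the whole of $C^\perp$, any four of the $\chi_j$ are independent and unbiased,
so $\E Z'^4\le3\sigma^4$. Hence $\E_AZ^4\le192\,\sigma^4$.

If $\sigma=0$ the claims are trivial. Otherwise H\"older's inequality
$\E_AZ^2\le(\E_A|Z|)^{2/3}(\E_AZ^4)^{1/3}$ gives $\E_A|Z|\ge\sigma/14$. Since
$\E_AZ=0$, we get $\E_A\max\{-Z,0\}\ge\sigma/28$. This proves the first claim.
By the Cauchy--Schwarz inequality, the same expectation is at most
$\sigma\Pr_A\{Z\le0\}^{1/2}$, which proves the second. \hfill$\Box$

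\subsection*{A. Proof of Theorem \ref{th1}}

Let $\x\in K(H)$ be normalized, and let $R$ be the set of rows for
$(i_1,\ldots,i_t)=(1,\ldots,t)$. By (\ref{cone}), each $\h\in R$ satisfies
$1\le\sum_{j>t}h_jx_j$. Summing over $R$ gives
\begin{equation}\label{tail}
|R|\le\frac{|R|}{\tau}\sum_{j>t}x_j,\qquad\mbox{that is,}\qquad T\ge\tau .
\end{equation}
Lemma \ref{lem1} with $u=\tau$ gives the bound. If $t\le3\tau$ and equality holds,
the lemma shows that $\x$ is binary of weight $t+\tau$. Its support is a stopping
set because $\x\in K(H)$. The converse holds because the pseudo-weight of a binary
vector is its Hamming weight.

\subsection*{B. Proof of Theorem \ref{th2}}

(i) We first note that every parity-check matrix is optimal when $d\le2$. If
$d=1$, a pseudo-codeword with $w_P(\x)\le1$ has a single non-zero coordinate. The
corresponding column is zero, so $\x$ is a multiple of a codeword. If $d=2$, no
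column is zero, and Theorem \ref{th1} applies with $t=\tau=1$. A stopping set of
size $2$ consists of two equal columns, so it is the support of a codeword.

Let $3\le d\le8$. By (F1), all patterns on any $d-1$ positions occur equally
often in $C^\perp$. So $H_C$ satisfies the hypothesis of Theorem \ref{th1} with
$t=d-2$ and $\tau=2$, and $t\le3\tau$. Thus every non-zero $\x\in K(H_C)$ with
$w_P(\x)\le d$ is a multiple of the indicator of a stopping set $J$ of size $d$.
If $J$ were not the support of a codeword, (F1) would give a row of weight one on
$J$. Hence $H_C$ is optimal.

(ii) Let $\x\in K(H_C)$ be normalized, and take $t=6$. In Lemma \ref{lem3} we have
$\sigma\ge T/\sqrt n$. So some $\h\in A$ has $Z(\h)\le-T/(28\sqrt n)$. For this
row, (\ref{cone}) gives
\[
1\le\sum_{j>6}h_jx_j=\frac{T+Z(\h)}2\le\frac T2\Big(1-\frac1{28\sqrt n}\Big).
\]
Hence $T\ge2+1/(14\sqrt n)$. Lemma \ref{lem1} with $u=T$ now gives
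$w_P(\x)\ge\min\{6+T,4T\}\ge8+1/(14\sqrt n)$.

(iii) By (F2), we may take $D=n/2-O(\sqrt n)$ in (\ref{upper}).

\subsection*{C. Proof of Theorem \ref{th3}}

(i) For $d\le2$ we have just seen that $\rho^*(C)=r$. Let $3\le d\le7$, so that
$n\ge3$. Put $c_1=2\cdot10^5$ and $m=\max\{r,\lceil c_1\ln n\rceil\}$. As Han and
Siegel \cite{hs} do for stopping sets, choose the $m$ rows of $H$ independently
and uniformly from $C^\perp$. They span $C^\perp$ with probability at least
$\prod_{i\ge1}(1-2^{-i})>1/4$. We require two further properties.

\begin{description}
\item[(P1)] On every ordered $(d-1)$-tuple of distinct columns, the numbers $N_1$
and $N_0$ of rows with patterns $(1,0,\ldots,0,1)$ and $(1,0,\ldots,0,0)$ satisfy
$9N_1<10N_0$. (For $d=3$ the patterns are $(1,1)$ and $(1,0)$.)
\item[(P2)] On every ordered $d$-tuple of distinct columns, some row has pattern
$(1,0,\ldots,0,1)$. If the tuple is not the support of a codeword, some row also
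has pattern $(1,0,\ldots,0,0)$.
\end{description}

By (F1), each pattern in (P1) has probability $q=2^{1-d}\ge1/64$. For a fixed tuple,
\begin{eqnarray*}
\Pr\{9N_1\ge10N_0\}&\le&\E\,e^{(9N_1-10N_0)/200}\\
&=&\big(1+q(e^{0.045}+e^{-0.05}-2)\big)^m\ \le\ e^{-qm/400}.
\end{eqnarray*}
So (P1) fails with probability at most $n^6e^{-m/25600}\le n^{-1.8}<0.14$. The
only non-zero codeword that can be supported in a $d$-set is its indicator. So by
(F1), each pattern required in (P2) has probability at least $2^{-7}$. Thus (P2)
fails with probability at most $2n^7e^{-m/128}<0.01$. Hence some parity-check
matrix $H$ with $m$ rows has both properties.

Let $\x\in K(H)$ be normalized with $w_P(\x)\le d$. Take $t=d-2$, so that
$a=x_{d-1}$, and put $z=x_d$. By (P1), the hypothesis of Theorem \ref{th1} holds
with $\tau=1.9$. So $T\ge1.9$ by (\ref{tail}). There are three cases.

\emph{Case 1: $a\le0.8$.} Apply (\ref{key}) with $u=1.9$. Its right side increases
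with $a$, because $d-0.1<7.6$. So
\[
\frac d{w_P(\x)}\le\frac{0.2\,d}{7.6}+\frac{0.8\,d}{d-0.1}
=0.8+\frac d{38}+\frac{0.08}{d-0.1}.
\]
The last expression is less than $0.996$ for $d=3,\ldots,7$, a contradiction.

\emph{Case 2: $a>0.8$ and $z<2/3$.} Here
\[
\Delta\ge(a-z)\sum_{j\ge d}x_j=(a-z)(T-a)\ge\frac2{15}\cdot0.9=0.12 .
\]
Lemma \ref{lem1} with $u=2.02$ gives $w_P(\x)\ge d+0.02$, a contradiction.

\emph{Case 3: $z\ge2/3$.} By (P2), some row has pattern $(1,0,\ldots,0,1)$ on the
first $d$ positions. For this row, (\ref{cone}) gives $1\le z+\sum_{j>d}x_j$. By
Lemma \ref{lem2}, $\x$ is binary of weight $d$. Its support is a stopping set, so
$\x$ is a codeword by the second part of (P2).

Hence $H$ is optimal.

\medskip
(ii) Let $d=8$. Call a non-zero non-negative vector $\x$ \emph{bad} if
$w_P(\x)\le8$ and $\x$ is not a multiple of a minimum codeword. For a bad $\x$, fix
a position $i$ of a largest coordinate, and let
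\[
G(\x)=\{\h\in C^\perp:\ 2h_ix_i-\x(\h)>0\}.
\]
Every $\h\in G(\x)$ has $h_i=1$ and violates (\ref{cone}). We claim that
$|G(\x)|\ge2^{-16}|C^\perp|$. To see this, normalize $\x$ so that $i=1$, and take
$t=6$.

Suppose that $T\ge2$. Lemma \ref{lem1} with $u=2$ shows that $\x$ is the indicator
of an $8$-set. This set is not the support of a codeword, since $\x$ is bad. By
(F1), a fraction $2^{-8}$ of $C^\perp$ has pattern $(1,0,\ldots,0)$ on it, and
these words lie in $G(\x)$.

Suppose that $T<2$. Every $\h\in A$ with $Z(\h)\le0$ has
$\x(\h)=1+(T+Z(\h))/2<2$, so it lies in $G(\x)$. By Lemma \ref{lem3}, these words
form at least a fraction $1/(64\cdot784)>2^{-16}$ of $C^\perp$. This proves the claim.

Each $G(\x)$ has the form $\{f>0\}$, where $f$ is a real linear combination of the
$n$ functions $\h\mapsto h_l$ on $C^\perp$. By (F3) with $\epsilon=2^{-16}$, some
set of $O(n)$ dual words meets $G(\x)$ for every bad $\x$. Add a basis of $C^\perp$
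to this set. The result is a parity-check matrix with $O(n)$ rows whose fundamental
cone contains no bad vector, so it is optimal.

\subsection*{D. Proof of Theorem \ref{th4}}

Let $B$ be the extended BCH code in (F2) with $e=3$. For large $N=2^s$, its minimum
distance is $8$, its dual has $2N^3$ words, and every non-zero dual word has weight
at least $N/4$. For $\bb\in\mathbb F_2^N$, define
\[
C_{\bb}=\{(\cc,\ \bb\cdot\cc,\ \bb\cdot\cc):\ \cc\in B\},
\]
with inner products taken modulo $2$. This code has length $N+2$ and redundancy
$3s+3$. Its dual consists of the words
\begin{equation}\label{dual}
(\w+\beta\bb,\ \alpha,\ \alpha+\beta),\qquad
\w\in B^\perp,\quad\alpha,\beta\in\mathbb F_2 .
\end{equation}
The minimum distance of $C_{\bb}$ is at least $8$. For large $N$ we have
$\binom N4>8N^3$, so two distinct vectors of weight $4$ have the same syndrome with
respect to $C_{\bb}$. Their sum is a non-zero codeword of weight at most $8$. Thus
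the minimum distance is exactly $8$ for every $\bb$.

We now choose $\bb$. Put $m=\lfloor N/(800\ln N)\rfloor\ge1$. For an $m$-subset $W$
of $B^\perp$, let $V_W\subseteq\mathbb R^N$ be the real span of the vectors
$((-1)^{w_l})_{l=1}^N$, $\w\in W$. Let ${\rm sgn}(v)$ be $1$ for $v>0$ and $-1$
otherwise. Let $\mathcal S$ be the set of all vectors
$({\rm sgn}(f_l-\theta))_{l=1}^N$, where $W$ ranges over the $m$-subsets, $f\in V_W$,
and $\theta\in\mathbb R$. By (F3),
\[
|\mathcal S|\le(2N^3)^m(N+1)^{m+1}\le N^{6m}<e^{N/128}.
\]
Let $\bb$ be uniformly random, and put $\varepsilon_l=(-1)^{b_l}$. For a fixed
$\xi\in\mathcal S$, Hoeffding's inequality gives
$\Pr\{\sum_l\varepsilon_l\xi_l>N/8\}\le e^{-N/128}$. So we can fix $\bb$ such that
\begin{equation}\label{corr}
\sum_{l=1}^N\varepsilon_l\xi_l\le\frac N8\qquad\mbox{for all }\xi\in\mathcal S .
\end{equation}

Let $H$ be any parity-check matrix of $C_{\bb}$ with at most $m$ rows. We show that
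$d_P(H)<8$. Choose an $m$-subset $W$ containing every $\w$ that appears in a row
(\ref{dual}) of $H$ with $\beta=1$. Let $Y$ be the maximum of $\sum_ly_l$ over all
$\y\in[0,1]^N$ such that
\begin{equation}\label{bal}
\sum_{l=1}^Ny_l\,\varepsilon_l(-1)^{w_l}=0\qquad\mbox{for all }\w\in W .
\end{equation}
This linear program is feasible and bounded, so by duality
\[
Y=\min_{f\in V_W}\ \sum_{l=1}^N\max\{0,\,1-\varepsilon_lf_l\}.
\]
Consider the odd function
\[
\phi(v)=\max\{-1,\min\{1,v\}\}=\frac12\int_{-1}^1{\rm sgn}(v-\theta)\,d\theta .
\]
It satisfies $\max\{0,1-v\}\ge1-\phi(v)$. Averaging (\ref{corr}) over $\theta$ gives
$\sum_l\varepsilon_l\phi(f_l)\le N/8$ for all $f\in V_W$. Therefore $Y\ge7N/8$.

Take an optimal $\y$, and let $\x=(\y,Y/2,Y/2)$. Its largest coordinate is $Y/2$. We
check (\ref{cone}) for a non-zero row $\h$ of $H$, written as in (\ref{dual}).
\begin{itemize}
\item If $\beta=1$, then (\ref{bal}) says that $\y(\w+\bb)=Y/2$. The row contains
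exactly one of the last two positions, so $\x(\h)=Y$, which is twice the largest
coordinate.
\item If $\beta=0$ and $\alpha=1$, the row contains both of the last two positions, so
$\x(\h)\ge Y$.
\item If $\alpha=\beta=0$, then $\w\ne\mathbf 0$, and all coordinates of $\x$ in the row
are at most $1$. Since $\sum_l(1-y_l)\le N/8$, we have $\x(\h)=\y(\w)\ge N/4-N/8\ge2$.
\end{itemize}
Thus $\x\in K(H)$, and
\[
w_P(\x)=\frac{(2Y)^2}{Y^2/2+\sum_ly_l^2}<8 .
\]
Hence $\rho(C_{\bb})\ge m+1>N/(800\ln N)$.

\section{Conclusions}

We have shown that a minimum distance of at most $8$ guarantees a parity-check matrix
for which LP decoding on the AWGN channel is asymptotically optimal, and that no larger
minimum distance does. For $d\le7$, the least number of rows is within a constant
factor of the redundancy $r$, and it equals $r$ once $r\ge c_1\ln n$. For $d=8$ it is
always $O(n)$, but it can be nearly linear in $n$ even when $r$ is logarithmic. For
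$d\ge9$ it can be infinite.

Three questions remain. The first is to close the gap between $\Omega(n/\log n)$ and
$O(n)$ for codes with $d=8$ and $r=O(\log n)$. The second is to find the exact value of
$\rho^*$ for the Golay codes, for which we have only the upper bounds $506$ and $759$.
The third is to find the shortest binary linear code with no optimal matrix. By Theorem
\ref{th2}, its minimum distance is at least $9$.

\begin{thebibliography}{99}

\bibitem{berger} B. Berger, ``The fourth moment method,'' \emph{SIAM J. Comput.},
vol.~26, no.~4, 1997.

\bibitem{behw} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth,
``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{J. ACM}, vol.~36, no.~4,
1989.

\bibitem{cs} P. Chaichanavong and P. H. Siegel, ``Relaxation bounds on the minimum
pseudo-weight of linear block codes,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2005;
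arXiv:cs/0508046.

\bibitem{fwk} J. Feldman, M. J. Wainwright, and D. R. Karger, ``Using linear programming
to decode binary linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~3, 2005.

\bibitem{hs} J. Han and P. H. Siegel, ``Improved upper bounds on stopping redundancy,''
\emph{IEEE Trans. Inf. Theory}, vol.~53, no.~1, 2007; arXiv:cs/0511056.

\bibitem{hw} D. Haussler and E. Welzl, ``$\epsilon$-nets and simplex range queries,''
\emph{Discrete Comput. Geom.}, vol.~2, 1987.

\bibitem{kv} N. Kashyap and A. Vardy, ``Stopping sets in codes from designs,'' in
\emph{Proc. IEEE Int. Symp. Inf. Theory}, 2003.

\bibitem{ks} C. A. Kelley and D. Sridhara, ``Pseudocodewords of Tanner graphs,''
\emph{IEEE Trans. Inf. Theory}, vol.~53, no.~11, 2007; arXiv:cs/0504013.

\bibitem{lzgw} Z. Liu, J. Zumbr\"agel, M. Greferath, and X.-W. Wu, ``New results on the
pseudoredundancy,'' arXiv:1410.1627.

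\bibitem{ms} F. J. MacWilliams and N. J. A. Sloane, \emph{The Theory of Error-Correcting
Codes}. Amsterdam: North-Holland, 1977.

\bibitem{sauer} N. Sauer, ``On the density of families of sets,'' \emph{J. Combin. Theory
Ser. A}, vol.~13, 1972.

\bibitem{sv} M. Schwartz and A. Vardy, ``On the stopping distance and the stopping
redundancy of codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~3, 2006.

\bibitem{smv} R. Smarandache and P. O. Vontobel, ``Pseudo-codeword analysis of Tanner
graphs from projective and Euclidean planes,'' \emph{IEEE Trans. Inf. Theory}, vol.~53,
no.~7, 2007; arXiv:cs/0602089.

\bibitem{vk} P. O. Vontobel and R. Koetter, ``Graph-cover decoding and finite-length
analysis of message-passing iterative decoding of LDPC codes,'' arXiv:cs/0512078.

\bibitem{xf} S.-T. Xia and F.-W. Fu, ``Minimum pseudo-weight and minimum pseudo-codewords
of LDPC codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~1, 2008; arXiv:cs/0606051.

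\bibitem{zsf} J. Zumbr\"agel, V. Skachek, and M. F. Flanagan, ``On the pseudocodeword
redundancy of binary linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~7, 2012;
arXiv:1103.3641.

\end{thebibliography}

\end{document}
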